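\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
Phase transitions in optimal lockdown:\\ When does suppression give way to mitigation?
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A planner who waits for a vaccine can suppress an epidemic until it arrives, or let the epidemic reach herd immunity at a controlled pace. Simulations indicate that optimal lockdowns switch abruptly between the two. We study this switch in an SIR model with fully effective lockdowns, linear economic cost, and a smooth lethality that is nondecreasing in the fraction of infected. We first reduce the optimal control problem, for all but logarithmically short horizons, to the minimization of an explicit function of one variable. The additive error is logarithmic in the cost of life and in the initial fraction of infected. We then prove that, if the baseline lethality is positive and the cost of life is large enough, there is a unique critical horizon at which the optimal lockdown jumps from suppression to mitigation, and we locate it up to a logarithmic error. For affine lethality we find the phase diagram in the limit of strong congestion: the jump is always present if the initial reproduction number exceeds $R_c\approx1.864$, and can be replaced by a continuous crossover otherwise. Finally, for long horizons, we prove a transition in the cost of life for targeted lockdowns on networks with a symmetric positive semidefinite contact matrix, provided that each group either sustains transmission on its own or is sufficiently more vulnerable than one that does.
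\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}
The first strategic decision in a pandemic is between \emph{suppression} and \emph{mitigation} \cite{ferguson}. Suppression avoids almost all infections, but it must be paid for until a vaccine arrives. Mitigation accepts the infections needed for herd immunity and spreads them over time to protect hospitals. Optimal control models such as \cite{alvarez,acemoglu} also allow every compromise between the two, so one may expect the optimal policy to change gradually with the vaccine date and the cost of life.

Cianfanelli, Parise, Acemoglu, Como and Ozdaglar \cite{cianfanelli} found otherwise. In their simulations of an SIR model with hospital congestion, the optimal lockdown jumps from one strategy to the other. Their theorems concern the infinite horizon, where only mitigation is possible. They list as open the location of the transition, the finite horizon, other mortality costs, and networks. Abrupt switches have also been found in related models, numerically or by comparing template strategies \cite{caulkins,nowak,bremaud}, and a discontinuity in the date of a cure is proved in \cite{gonzalez} for a model with a single state variable. For the SIR model, optimal policies have been described when the epidemic cost is linear \cite{kruse} or is replaced by a capacity constraint \cite{miclo}. With congestion, the value function of a discounted problem is characterized in \cite{calvia}, where discontinuities of the optimal policy are left open. The difficulty is that the problem is not convex, so that necessary conditions do not tell which extremal is optimal. We are not aware of an earlier proof of the transition observed in \cite{cianfanelli}.

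We make three contributions, all for fully effective lockdowns. First, for every horizon that is not logarithmically short, we compute the optimal cost up to an explicit logarithmic error (Theorem \ref{thm:value}). For affine lethality, an explicit feedback policy attains this accuracy. Second, we prove that the transition exists and is unique when the baseline lethality is positive and the cost of life is large, and we locate it (Theorem \ref{thm:transition}). Its cause is that the lockdown needed to contain the epidemic is a concave function of the fraction of susceptibles, so that partial immunity saves less than proportionally. Congestion works against this effect. For affine lethality we determine which of the two prevails in the limit of strong congestion (Theorem \ref{thm:diagram}). Third, for long horizons, we prove a transition for targeted lockdowns on a class of positive semidefinite networks, and we determine when static spectral control \cite{birge,ma} is asymptotically optimal there (Theorem \ref{thm:network}). The separation between fast contagion and slow accumulation of immunity that guides our analysis appears in \cite{assenza}, and long phases with reproduction number close to one are reported in \cite{farboodi}. Our results on the transition require large parameters, and they do not certify the particular plots of \cite{cianfanelli} (see Remark \ref{rem:numbers}).

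%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model and problem formulation}
We use the model analyzed in \cite{cianfanelli}. The fractions $s$ and $i$ of susceptible and infected agents evolve as
\begin{equation}\label{eq:sir}
\dot s=-\beta(1-L)^2si,\qquad \dot i=\beta(1-L)^2si-i,
\end{equation}
with $s_0,i_0>0$ and $s_0+i_0\le1$. The lockdown $L(t)\in[0,1]$ is measurable. Time is measured in mean infectious periods. For a general recovery rate $\gamma$, replace $\beta$ by $\beta/\gamma$ and $T$ by $\gamma T$, and divide total costs by $\gamma$.

The \emph{economic cost} per unit of time is $L$, and the \emph{epidemic cost} is $f(i):=\kappa\gamma_d(i)i$, where $\kappa>0$ is the cost of life. The lethality $\gamma_d$ is $C^1$ on $[0,\infty)$, positive on $(0,\infty)$, and satisfies
\begin{equation*}
\gamma_d(0)=\gamma_0\ge0,\qquad 0\le\gamma_d'\le\gamma_1 .
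\end{equation*}
This covers sigmoidal lethalities and the \emph{affine case} $\gamma_d(i)=\gamma_0+\gamma_1i$, $\gamma_1>0$, of \cite{cianfanelli}. Errors are expressed through
\begin{equation*}
K:=3+\kappa(\gamma_0+\gamma_1),\qquad \Lambda:=1+\ln(K/i_0).
\end{equation*}
Let $F(y):=\kappa\int_0^y\gamma_d$, so that $F(y)\le f(y)\le Ky$ for $y\le1$. The number $F(i_0)$ is the epidemic cost of a permanent total lockdown. Since $i=|\dot s|-\dot i$, every lockdown satisfies
\begin{equation}\label{eq:epi}
\int_0^tf(i)=F(i_0)-F(i(t))+\int_0^t\kappa\gamma_d(i)|\dot s| .
\end{equation}

\subsection*{Reproduction number}
The uncontrolled and controlled reproduction numbers are $R:=\beta s$ and $R_L:=(1-L)^2R$. Thus
\begin{equation}\label{eq:RL}
|\dot s|=R_L\,i,\qquad \tfrac{d}{dt}\ln i=R_L-1 .
\end{equation}
We assume throughout that $R_0:=\beta s_0>1$. Herd immunity is reached at $s_h:=1/\beta$. The smallest lockdown that gives $R_L\le1$ is
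\begin{equation*}
\ell(s):=\max\{0,\,1-(\beta s)^{-1/2}\},
\end{equation*}
and $\ell''<0$ on $[s_h,s_0]$.

\subsection*{Optimal control}
Given the horizon $T$, the planner solves
\begin{equation*}
V(T):=\min_{L}\int_0^T\big(L+f(i)\big)dt\quad\textup{s.t. }\eqref{eq:sir}.
\end{equation*}
In the variable $(1-L)^2$ the dynamics is affine and the cost is convex. By the standard compactness theorem \cite{cesari}, optimal lockdowns exist and the following \emph{closure property} holds: if $(T_k,\kappa_k)\to(T,\kappa)$, any sequence of corresponding optimal trajectories has a subsequence that converges uniformly to an optimal trajectory for $(T,\kappa)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A feedback policy}\label{sec:policy}
Policies A and B of \cite{cianfanelli} stabilize $R_L$ and $i$, respectively. We modify Policy B in two ways: the threshold on $i$ decreases as immunity accumulates, and the accumulation may stop before herd immunity.

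\subsection{Policy C: controlling infected up to an immunity target}
Fix a target $\xi\in[s_h,s_0]$ and a threshold $\iota:[\xi,s_0]\to[K^{-2},\infty)$ that is nondecreasing and piecewise $C^1$, with finitely many jumps allowed. The policy has three phases, some of which may be empty.
\begin{enumerate}
\item Phase I: $L=0$ as long as $i<\iota(s)$ and $s>\xi$.
\item Phase II: until $s=\xi$, keep $i=\iota(s)$ by imposing $R_L=1/(1+\iota'(s))$. If $i$ exceeds the threshold, initially or at a jump, use $L=1$ to bring it down to the threshold. When $s=\xi$, use $L=1$ until $i\le K^{-2}$.
\item Phase III: $L=\ell(\xi)$ from then on.
\end{enumerate}
The target $\xi=s_0$ gives suppression, and $\xi=s_h$ gives mitigation.

\subsection{The reduced cost}
While $i$ is held at a level $y$, one unit of immunity takes time $1/y$ to accumulate. If the lockdown meanwhile exceeds its final level $\ell(\xi)$ by $x$, the least additional cost of this unit is
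\begin{equation*}
\Pi(x):=\inf_{y>0}\frac{x+f(y)}{y}.
\end{equation*}
The function $\Pi$ is concave and satisfies
\begin{equation}\label{eq:Pi}
\kappa\gamma_0\le\Pi(x)\le\kappa\gamma_0+2\sqrt{\kappa\gamma_1x},
\end{equation}
so it is continuous on $[0,\infty)$. For $\xi\in[0,s_0]$ define
\begin{equation}\label{eq:W}
W(T,\xi):=\ell(\xi)T+\int_\xi^{s_0}\Pi\big(\ell(s)-\ell(\xi)\big)ds,
\end{equation}
and let $W^*(T):=\min_\xi W(T,\xi)$. For $\xi\le s_h$ we have $W(T,\xi)=W(T,s_h)+\kappa\gamma_0(s_h-\xi)$, so the minimum is attained in $[s_h,s_0]$. In the affine case the upper bound in \eqref{eq:Pi} is an equality, and the best level is
\begin{equation}\label{eq:iota}
\iota_\xi(s):=\sqrt{\frac{\ell(s)-\ell(\xi)}{\kappa\gamma_1}} .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Results}
We first show that \eqref{eq:W} describes the optimal control problem. We then use it to study the phase transition, and finally turn to networks.

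\subsection{The optimal cost}
The next lemma bounds the cost of every lockdown. Its minimization over the level of infected plays the role of the arithmetic-geometric mean inequality in \cite[Proposition 3]{cianfanelli}.

\begin{lemma}[Arbitrary lockdowns]\label{lem:lower}
Fix a lockdown and a time $t$. Let $\xi=s(t)$, and let $t_1$ be the smaller of $t$ and the first time at which $s=s_h$. Then
\begin{align*}
\int_0^t\big(L+f(i)\big)\ge{}&F(i_0)-F(i(t))+W(t,\xi)\\
&+Q(t)-\ln(1/i_0),
\end{align*}
where, with $x=\ell(s)-\ell(\xi)$,
\begin{equation*}
Q(t):=\int_0^{t_1}\frac{(1-\sqrt{R_L})^2}{2\sqrt R}+\int_0^t\Big[\frac{x+f(i)}{i}-\Pi(x)\Big]|\dot s|\ \ge0 .
\end{equation*}
\end{lemma}\medskip
\begin{proof}
On $[0,t_1]$ we have $\ell(s)=1-R^{-1/2}$ and $L=1-\sqrt{R_L/R}$. Expanding the square gives
\begin{equation*}
L=\ell(\xi)+xR_L+\frac{(1-\sqrt{R_L})^2}{2\sqrt R}-A\,(R_L-1),
\end{equation*}
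where $A:=1-\ell(\xi)-1/(2\sqrt R)$. On $[0,t_1]$ the function $A$ is nonincreasing with values in $[0,1]$. By \eqref{eq:RL} and the second mean value theorem, for some $t'\le t_1$,
\begin{equation*}
\int_0^{t_1}A\,(R_L-1)=A(0)\ln\frac{i(t')}{i_0}\le\ln\frac1{i_0}.
\end{equation*}
If $t_1<t$, then $\ell(\xi)=0$, and $x=0$ on $[t_1,t]$. Hence in all cases
\begin{equation}\label{eq:eco}
\int_0^tL\ge\ell(\xi)t+\int_0^t\frac{x|\dot s|}{i}+\int_0^{t_1}\frac{(1-\sqrt{R_L})^2}{2\sqrt R}-\ln\frac1{i_0}.
\end{equation}
Add \eqref{eq:epi}, and change variable from time to $s$ in $\int_0^t\Pi(x)|\dot s|$.
\end{proof}\medskip

\begin{proposition}\label{prp:upper}
For every $T$ and every $\xi\in[s_h,s_0]$,
\begin{equation*}
V(T)\le F(i_0)+W(T,\xi)+2\ln K+2 .
\end{equation*}
In the affine case, the cost of Policy C with target $\xi$ and threshold $\max\{\iota_\xi,K^{-2}\}$ satisfies the same bound.
\end{proposition}
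\begin{proof}
The proof is given in the Appendix.
\end{proof}\medskip

\begin{theorem}\label{thm:value}
Let $T\ge3\ln K$. Then
\begin{equation*}
\big|V(T)-F(i_0)-W^*(T)\big|\le2\Lambda .
\end{equation*}
Every optimal lockdown satisfies $F(i(T))\le6R_0\Lambda$ and
\begin{equation}\label{eq:near}
W(T,s(T))-W^*(T)+Q(T)\le6R_0\Lambda .
\end{equation}
In the affine case, if $\xi\in[s_h,s_0]$ minimizes $W(T,\cdot)$, the policy of Proposition \ref{prp:upper} costs at most $V(T)+3\Lambda$.
\end{theorem}
\begin{proof}
Take an optimal lockdown. We claim that $f(i(t))\le2$ for some $t\le T$. Otherwise, using $i(t)\ge i_0e^{-t}$ on $[0,\ln K]$,
\begin{equation*}
V(T)\ge F(i_0)-F(i_0/K)+2(T-\ln K).
\end{equation*}
Here $F(i_0/K)\le1$, and $L\equiv1$ gives $V(T)\le F(i_0)+T$. Thus $T\le2\ln K+1<3\ln K$, a contradiction.

Let $t'$ be the last such time, and let $X:=\int_{t'}^Tf(i)\ge2(T-t')$. We have $F(i(t'))\le2$ and $W^*(t')\ge W^*(T)-(T-t')$. Lemma \ref{lem:lower} at $t'$ therefore gives
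\begin{equation*}
V(T)\ge F(i_0)+W^*(T)+X/2-2-\ln(1/i_0).
\end{equation*}
Note that $4+2\ln K+\ln(1/i_0)\le3\Lambda$. Comparison with Proposition \ref{prp:upper} proves the first and the last statement, and shows that $X\le6\Lambda$. Since $\frac{d}{dt}F(i)=(R_L-1)f(i)$, we get $F(i(T))\le2+6(R_0-1)\Lambda$. Lemma \ref{lem:lower} at $T$ and Proposition \ref{prp:upper} now yield \eqref{eq:near}.
\end{proof}\medskip

\begin{remark}
The bound on $Q(T)$ describes the optimal trajectories. Before herd immunity, $(1-\sqrt{R_L})^2$ has a time integral of order $\Lambda$ at most. On long time scales, suppression and mitigation thus both keep $R_L$ close to one. They differ in the level of infected. In the affine case the second term of $Q(T)$ equals $\kappa\gamma_1\int_0^TR_L\,(i-\iota_{s(T)}(s))^2$, so every optimal lockdown follows \eqref{eq:iota} in this integral sense.
\end{remark}

\subsection{The phase transition}
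We say that there is a \emph{sharp transition} at $T_c>3\ln K$ across the level $\bar\xi$ if
\begin{enumerate}
\item for $3\ln K\le T<T_c$, all optimal lockdowns have $s(T)>\bar\xi$;
\item for $T>T_c$, all optimal lockdowns have $s(T)<\bar\xi$;
\item for $T=T_c$, both kinds occur, and $s(T)=\bar\xi$ does not.
\end{enumerate}
Theorem \ref{thm:value} alone would allow the optimum to switch back and forth within a window of horizons. The next proposition excludes this.

Fix $\beta$ and $s_0$. Consider a sequence of problems and of scales $N$ such that $\Lambda/N\to0$ and $W(0,\cdot)/N\to\omega_0$ uniformly on $[s_h,s_0]$. Let
\begin{equation*}
\omega(\tau,\xi):=\tau\ell(\xi)+\omega_0(\xi),\qquad \xi\in[s_h,s_0].
\end{equation*}
By \eqref{eq:near}, the point $\hat s:=\max\{s(T),s_h\}$ satisfies
\begin{equation}\label{eq:limit}
\omega(T/N,\hat s)\le\min_\xi\omega(T/N,\xi)+o(1),
\end{equation}
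uniformly over $T\ge3\ln K$ and over optimal lockdowns.

\begin{proposition}\label{prp:sharp}
Suppose that for some $\tau_c>0$ the minimizers of $\omega(\tau_c,\cdot)$ are exactly $s_h$ and one point $\xi_c>s_h$. Then every problem far enough in the sequence has a sharp transition across $(s_h+\xi_c)/2$, and $T_c/N\to\tau_c$.
\end{proposition}
\begin{proof}
The proof is given in the Appendix.
\end{proof}\medskip

Our main result locates the transition near the horizon at which the two extreme targets have equal reduced cost,
\begin{equation}\label{eq:Tstar}
T^*:=\frac{1}{\ell(s_0)}\int_{s_h}^{s_0}\Pi(\ell(s))\,ds .
\end{equation}
In the affine case, writing $R_0=\cosh^4\varphi$ with $\varphi>0$,
\begin{equation*}
T^*=\frac{\kappa\gamma_0(R_0-1)+\sqrt{\kappa\gamma_1}\,\big(\tfrac14\sinh4\varphi-\varphi\big)}{\beta\,(1-R_0^{-1/2})}.
\end{equation*}

\begin{theorem}\label{thm:transition}
There are constants $M$ and $C$, depending only on $\beta$ and $s_0$, with the following property. If
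\begin{equation}\label{eq:large}
\kappa\gamma_0\ge M\big(\sqrt{\kappa\gamma_1}+\Lambda\big),
\end{equation}
then there is a sharp transition across $\bar\xi=(s_h+s_0)/2$, and
\begin{equation*}
|T_c-T^*|\le C\Lambda .
\end{equation*}
For $T\ge3\ln K$, the optimal lockdowns with $s(T)>\bar\xi$ are suppression strategies,
\begin{equation*}
s_0-s(T)\le\frac{C\Lambda}{\kappa\gamma_0},\qquad\Big|\int_0^TL-\ell(s_0)T\Big|\le C\Lambda,
\end{equation*}
and those with $s(T)<\bar\xi$ are mitigation strategies,
\begin{equation*}
|s(T)-s_h|\le\frac{C\Lambda}{\kappa\gamma_0},\qquad\int_0^TL\le2\sqrt{\kappa\gamma_1}+C\Lambda .
\end{equation*}
\end{theorem}\medskip
\begin{proof}
Along any sequence that satisfies \eqref{eq:large} with $M\to\infty$, take $N=\kappa\gamma_0$. By \eqref{eq:Pi}, $\omega(\tau,\xi)=\tau\ell(\xi)+s_0-\xi$, which is strictly concave in $\xi$ for $\tau>0$. Proposition \ref{prp:sharp} applies with $\xi_c=s_0$ and $\tau_c=(s_0-s_h)/\ell(s_0)$. Hence the sharp transition exists whenever $M$ is large enough.

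For the estimates, let $c,C>0$ denote constants depending only on $\beta,s_0$. On $[s_h,s_0]$ write
\begin{equation*}
W(T,\xi)=\ell(\xi)T+\kappa\gamma_0(s_0-\xi)+P(\xi).
\end{equation*}
With $\sigma(x):=s_h(1-x)^{-2}$, the inverse of $\ell$,
\begin{equation*}
P(\xi)=\int_0^{\ell(s_0)-\ell(\xi)}\big(\Pi(x)-\kappa\gamma_0\big)\sigma'\big(x+\ell(\xi)\big)dx .
\end{equation*}
By \eqref{eq:Pi}, $P$ is Lipschitz with constant $C\sqrt{\kappa\gamma_1}$. Let $d(\xi)$ be the distance from $\xi$ to $\{s_h,s_0\}$. On $[s_h,s_0]$ the function $\ell$ exceeds its chord by at least $c\,d(\xi)$. Moreover $T^*\ge c\kappa\gamma_0$ and $W(T^*,s_h)=W(T^*,s_0)$. For $M$ large we obtain
\begin{equation*}
W(T^*,\xi)-W(T^*,s_0)\ge c\kappa\gamma_0\,d(\xi),
\end{equation*}
and this also holds for $\xi<s_h$. Compare $\xi=s(T)$ with $s_h$ if $T\ge T^*$, and with $s_0$ if $T\le T^*$. Then \eqref{eq:near} gives, respectively,
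\begin{align*}
c\kappa\gamma_0d(\xi)+(T-T^*)\ell(\xi)&\le6R_0\Lambda,\\
c\kappa\gamma_0d(\xi)+(T^*-T)(\ell(s_0)-\ell(\xi))&\le6R_0\Lambda .
\end{align*}
This proves the bounds on $s(T)$. Since both kinds of lockdown are optimal at $T_c$, it also proves $|T_c-T^*|\le C\Lambda$. Finally, \eqref{eq:eco}, \eqref{eq:epi} and Theorem \ref{thm:value} give
\begin{equation*}
\ell(\xi)T-\Lambda\le\int_0^TL\le W^*(T)-\kappa\gamma_0(s_0-\xi)+C\Lambda .
\end{equation*}
For suppression use $W^*(T)\le\ell(s_0)T$ and $T\le T_c\le C\kappa\gamma_0$. For mitigation use $W^*(T)\le\kappa\gamma_0(s_0-s_h)+2\sqrt{\kappa\gamma_1}$.
\end{proof}\medskip

If $\gamma_0>0$ and all other data are fixed, \eqref{eq:large} holds for every large $\kappa$. Then $T_c$ is of order $\kappa$ and is known up to $O(\ln\kappa)$. As $T$ crosses $T_c$, the economic cost falls from order $\kappa$ to $O(\sqrt\kappa)$.

When $\sqrt{\kappa\gamma_1}$ is comparable with $\kappa\gamma_0$, congestion can make intermediate targets optimal. To describe this regime, let
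\begin{equation*}
h(z):=1-z^{-1/2},\qquad G(z):=\int_1^zh(y)^{-1/2}dy,
\end{equation*}
so that $G(\cosh^4\varphi)=\frac32\varphi+\sinh2\varphi+\frac18\sinh4\varphi$. Define
\begin{equation*}
\alpha_1:=\frac{R_0G'(R_0)-\frac54G(R_0)}{3},\qquad
\alpha_2:=\frac{2\int_1^{R_0}\sqrt h}{2R_0^{3/2}-3R_0+1}.
\end{equation*}

\begin{theorem}\label{thm:diagram}
Consider the affine case with $\beta,s_0,i_0$ fixed. Let $\kappa\gamma_1\to\infty$ and $\kappa\gamma_0/\sqrt{\kappa\gamma_1}\to\alpha\in[0,\infty)$, and set $N:=\sqrt{\kappa\gamma_1}/\beta$. There is a nonincreasing function $x^*$, with $x^*(0)=R_0$ and $x^*(\tau)=1$ for large $\tau$, such that $R(T)\to x^*(\tau)$ under all optimal lockdowns whenever $T/N$ tends to a continuity point $\tau>0$ of $x^*$. Moreover $\alpha_1<\alpha_2$, and:
\begin{enumerate}
\item if $\alpha\le\alpha_1$, then $x^*$ is continuous;
\item if $\alpha_1<\alpha<\alpha_2$, then $x^*$ decreases continuously to a value in $(1,R_0)$ and jumps from it to $1$ at some $\tau_c$;
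\item if $\alpha\ge\alpha_2$, then $x^*$ jumps from $R_0$ to $1$ at some $\tau_c$.
\end{enumerate}
In cases 2) and 3) there is eventually a sharp transition, with $T_c/N\to\tau_c$. Case 1) occurs for some $\alpha\ge0$ if and only if $R_0\le R_c$, where $R_c\approx1.864$ is the unique solution of $5G(z)=4zG'(z)$.
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}\medskip

\begin{remark}\label{rem:numbers}
In this limit, the absence of intermediate solutions reported in \cite{cianfanelli} holds exactly when $\alpha\ge\alpha_2$. Case 1) does not exclude jumps whose size vanishes in the limit. The parameters of \cite[Fig.~1]{cianfanelli} give $R_0\approx3.53$, $\alpha\approx0.90$, $\alpha_2\approx0.74$, and $T^*\approx480$ days. For these values, however, $\Lambda\approx10$ is too large for our error bounds to be informative, so this value of $T^*$ is only indicative.
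\end{remark}

\subsection{Networks with targeted lockdowns}
Consider $n$ groups, each with its own lockdown $L_j\in[0,1]$, as in \cite{acemoglu}. With $d_j:=1-L_j$,
\begin{equation*}
\dot s_j=-d_js_j\sum_kB_{jk}d_ki_k,\qquad \dot i_j=-\dot s_j-i_j .
\end{equation*}
The initial values $s_{j,0},i_{j,0}$ are positive with sum at most one, and $|\cdot|$ denotes the $1$-norm. The running cost is
\begin{equation*}
w\cdot L+\kappa\,m(i),\qquad m(i):=\sum_j\gamma_{d,j}(|i|)\,i_j ,
\end{equation*}
where $w_j>0$ and $\sum_jw_j=1$. Each $\gamma_{d,j}$ is Lipschitz and nondecreasing, with $a_j:=\gamma_{d,j}(0)>0$. To have existence and the closure property we allow relaxed lockdowns \cite{cesari}. These use at each time a probability distribution on $[0,1]^n$, over which the dynamics and the cost are averaged.

Call the groups in $\mathcal N:=\{j:B_{jj}s_{j,0}>1\}$ \emph{self-sustaining}. We assume:
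\begin{enumerate}
\item[(A1)] $B$ is symmetric, entrywise nonnegative and positive semidefinite;
\item[(A2)] $\mathcal N\ne\emptyset$, and for each $k\notin\mathcal N$ there is $j\in\mathcal N$ with $a_k/a_j>B_{jj}B_{kk}(s_{j,0}/w_j)^2$.
\end{enumerate}
Assumption (A2) holds if all groups are self-sustaining, as for weakly coupled regions that are each supercritical. It also allows age structure. For example, let all $B_{jk}=3.6$, and let the young have $s_{j,0}=0.5$ and $w_j=0.6$. Then (A2) holds if the other groups have more than nine times their baseline lethality.

Let $\rho(\xi,d)$ be the spectral radius of the matrix $(\xi_jd_jB_{jk}d_k)$. The cost of static spectral control at $s=\xi$ is
\begin{equation}\label{eq:spectral}
\ell(\xi):=\min\{1-w\cdot d:\ d\in[0,1]^n,\ \rho(\xi,d)\le1\}.
\end{equation}
Let $E(t):=\int_0^t[m(i(r))-m(i_0e^{-r})]dr$ be the deaths in excess of those under total lockdown. Let $\mathcal A$ be the closure of the set of pairs $(s(\infty),E(\infty))$ produced by lockdowns that are total after some finite time. Define
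\begin{equation*}
\mu_c:=\sup\Big\{\frac{\ell(s_0)-\ell(\xi)}{E}:\ (\xi,E)\in\mathcal A,\ E>0\Big\}.
\end{equation*}

\begin{theorem}\label{thm:network}
Assume (A1) and (A2). Then
\begin{equation*}
\max_{j\in\mathcal N}\frac{w_j^2}{2a_jB_{jj}s_{j,0}^2}\le\mu_c\le\max_k\frac{B_{kk}}{2a_k}.
\end{equation*}
For all large $T$ there are $\kappa_c(T)$ and $\varepsilon(T)$, with $\kappa_c(T)/T\to\mu_c$ and $\varepsilon(T)\to0$ as $T\to\infty$, such that:
\begin{enumerate}
\item if $\kappa>\kappa_c(T)$, every optimal lockdown has $|s_0-s(T)|\le\varepsilon(T)$;
\item if $\kappa<\kappa_c(T)$, every optimal lockdown has $s_j(T)\le1/B_{jj}+\varepsilon(T)$ for some $j\in\mathcal N$;
\item if $\kappa=\kappa_c(T)$, lockdowns of both kinds are optimal.
\end{enumerate}
Let $\kappa/T\to\mu<\infty$. A total lockdown of length $2\ln T$, followed by a constant lockdown that attains $\ell(s_0)$, is optimal up to $o(T)$ if and only if $\mu\ge\mu_c$.
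\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}\medskip

Under these assumptions, targeting does not smooth the exit from suppression. Either almost nobody is infected, or some self-sustaining group is brought essentially to its own herd immunity threshold or beyond.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
For fully effective lockdowns and horizons that are not too short, we reduced the SIR lockdown problem to the choice of an immunity target, up to a logarithmic error. For positive baseline lethality and a large cost of life, this gives a unique transition from suppression to mitigation, located by \eqref{eq:Tstar}. For affine lethality and strong congestion, it gives the limiting phase diagram. A transition also occurs for long horizons on networks that satisfy (A1) and (A2). It remains open to prove the transition at moderate parameter values, and to treat imperfect compliance, latency, and general contact matrices.

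%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix}

\subsection*{Proof of Proposition \ref{prp:upper}}
Consider Policy C with any admissible threshold $\iota$. In Phases I and III, $L\le\ell(\xi)$. In Phase II, $R_L\le1$, so $L\le1-R_L/\sqrt R$. This can be written as
\begin{equation*}
L-\ell(\xi)\le\big(\ell(s)-\ell(\xi)\big)R_L+\big(1-\ell(\xi)\big)(1-R_L),
\end{equation*}
where both terms on the right are nonnegative. In this phase $R_L=|\dot s|/\iota(s)$. Also, $i$ is nonincreasing and stays in $[K^{-2},1]$, so the integral of $1-R_L$ is at most $2\ln K$ by \eqref{eq:RL}. Hence, whichever phase contains $T$,
\begin{equation*}
\int_0^TL\le\ell(\xi)T+\int_\xi^{s_0}\frac{\ell(s)-\ell(\xi)}{\iota(s)}ds+2\ln K .
\end{equation*}

For the epidemic cost we use \eqref{eq:epi}. In Phases I and II, $i\le\iota(s)$ whenever $\dot s\ne0$. In Phase III, $R_L=s/\xi$, so
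\begin{equation*}
\dot i=|\dot s|(1-\xi/s)\le-|\dot s|(\xi-s).
\end{equation*}
Thus $0<i\le K^{-2}-(\xi-s)^2/2$, and this phase contributes at most $K(\xi-s)\le\sqrt2$ to the last integral in \eqref{eq:epi}. The total cost is therefore at most
\begin{equation*}
F(i_0)+\ell(\xi)T+\int_\xi^{s_0}\frac{\ell(s)-\ell(\xi)+f(\iota(s))}{\iota(s)}ds+2\ln K+\sqrt2 .
\end{equation*}

Replacing $y$ by $\max\{y,K^{-2}\}$ increases $(x+f(y))/y$ by at most $\kappa\gamma_1K^{-2}\le1/3$. Since $\sqrt2+1/3<2$, this proves the affine case. In general, for $Y\ge1$, the largest minimizer of $x/y+\kappa\gamma_d(y)$ over $y\in[K^{-2},Y]$ is nondecreasing in $x$. Evaluate it at $x=\ell(s)-\ell(\xi)$ and approximate it uniformly by nondecreasing step functions, which are admissible thresholds. Letting $Y\to\infty$ gives the bound by dominated convergence.

\subsection*{Proof of Proposition \ref{prp:sharp}}
We need some properties of $H:=f(i(T))$, the terminal running cost of an optimal lockdown.

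\begin{lemma}\label{lem:H}
Optimal lockdowns have the following properties.
\begin{enumerate}
\item[(a)] $H\le\ell(s(t))+f(i(t))$ for all $t\in[0,T]$.
\item[(b)] For each $\eta\in(0,1)$ there is $M_\eta$, depending only on $\eta$ and $\beta$, such that $T\ge M_\eta\Lambda$ implies $H\ge\ell(s(T))-\eta$.
\item[(c)] If $H_1,H_2$ correspond to horizons $T_1<T_2$, then $H_2\le H_1+\Gamma(T_2-T_1)$, where $\Gamma$ does not depend on the horizons.
\end{enumerate}
\end{lemma}\medskip
\begin{proof}
Let $u:=(1-L)^2$. The endpoint is free, so the maximum principle \cite{cesari} holds in normal form. Let $p,q$ be the costates of $s,i$, which vanish at $T$, and let $\psi:=\beta si(q-p)$. The Hamiltonian is
\begin{equation}\label{eq:ham}
L+u\psi-\psi/R+f(i)-pi .
\end{equation}
The optimal $L$ minimizes it, and the minimum is constant in time, hence equal to $H$. Thus $L=0$ if $\psi\le1/2$, and $1-L=1/(2\psi)$ otherwise. In particular $L$ can be taken continuous, $L(T)=0$, and $u\psi\le1/2$. The adjoint equations give
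\begin{equation*}
\dot p=-u\psi/s,\qquad\dot\psi=\beta si\,\big(p-f'(i)\big).
\end{equation*}
At a zero of $\psi$ we have $f(i)-pi=H>0$. Hence $p<f(i)/i\le f'(i)$ and $\dot\psi<0$ there. So $\psi$ has no zero other than $T$, and $\psi,p\ge0$.

(a) Insert $L=\ell(s)$ in \eqref{eq:ham}, and note that then $u\le1/R$.

(b) Suppose that $H<\ell(s(T))-\eta$. Then $\ell(s)>\eta$ and $s>s_h$ on $[0,T]$, so $p\le\beta(T-t)/2$. Let $g(t):=\beta(T-t)i(t)$. At times when $L>0$, \eqref{eq:ham} reads
\begin{equation*}
H=\ell(s)+f(i)-pi-\frac{R_L^{1/2}+R_L^{-1/2}-2}{2\sqrt R}.
\end{equation*}
If also $g\le\eta$, this gives $R_L^{1/2}+R_L^{-1/2}>2+\eta$. At times when $L=0$, $R_L=R>(1-\eta)^{-2}$. So there is $\delta=\delta(\eta)>0$ such that $|R_L-1|\ge\delta$ whenever $g\le\eta$.

Let $t_0<T-1/\delta$ satisfy $g(t_0)\le\eta$. Suppose first that $R_L(t_0)<1$. As $g$ decreases while $R_L<1$, the continuous function $R_L$ cannot reach $1$ after $t_0$. This contradicts $R_L(T)=R(T)>1$. Hence $R_L(t_0)\ge1+\delta$. On the maximal interval $[t_1,t_0]$ on which $g\le\eta$, continuity gives $R_L\ge1+\delta$, and so $\dot g/g\ge\delta-1/(T-t)>0$. This forces $t_1=0$. Then $1\ge i(t_0)\ge i_0e^{\delta t_0}$, so $t_0\le\Lambda/\delta$.

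Consequently $g>\eta$ on $(\Lambda/\delta,T-1/\delta)$. If this interval is not empty,
\begin{equation*}
1\ge\int_0^Ti\ge\frac\eta\beta\ln(\delta T-\Lambda).
\end{equation*}
In either case $T\le(\Lambda+e^{\beta/\eta})/\delta$, which proves (b).

(c) Let $\Gamma$ be a Lipschitz constant of $t\mapsto f(i(t))$ valid for all lockdowns, and let $\Delta:=T_2-T_1$. Extending the first lockdown by $L=0$ gives
\begin{equation*}
V(T_2)\le V(T_1)+H_1\Delta+\Gamma\Delta^2/2 .
\end{equation*}
Truncating the second gives
\begin{equation*}
V(T_1)\le V(T_2)-H_2\Delta+\Gamma\Delta^2/2 .
\end{equation*}
Adding the two inequalities proves (c).
\end{proof}\medskip

Let $\bar\xi:=(s_h+\xi_c)/2$. All statements below hold far enough in the sequence.

\emph{Step 1: a gap.} Let $e(\xi):=\omega(\tau_c,\xi)-\omega(\tau_c,s_h)$. This function is continuous and nonnegative, and it is positive on $(s_h,\xi_c)$. We have
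\begin{align*}
\omega(\tau,\xi)-\omega(\tau,s_h)&=e(\xi)+(\tau-\tau_c)\ell(\xi),\\
\omega(\tau,\xi)-\omega(\tau,\xi_c)&=e(\xi)+(\tau_c-\tau)(\ell(\xi_c)-\ell(\xi)).
\end{align*}
Hence, for all $\tau\ge0$ and $\xi\in[s_h,\xi_c]$,
\begin{equation}\label{eq:gap}
\omega(\tau,\xi)-\min\omega(\tau,\cdot)\ge e(\xi).
\end{equation}
By \eqref{eq:limit}, $s(T)$ avoids any given compact subset of $(s_h,\xi_c)$, for all $T\ge3\ln K$. Call an optimal lockdown of type S if $s(T)>\bar\xi$ and of type M if $s(T)<\bar\xi$. The two identities and \eqref{eq:limit} also show that type S requires $T/N\le\tau_c+o(1)$, and type M requires $T/N\ge\tau_c-o(1)$.

By the closure property and the gap, the horizons at which a given type occurs form a closed set. Let $T_c$ be the first horizon at which type M occurs. Then $T_c/N\to\tau_c$, only type S occurs before $T_c$, and both types occur at $T_c$. It remains to exclude type S after $T_c$.

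\emph{Step 2: the value of $H$.} Let $\eta:=\ell(\xi_c)/5$. For type S and $T\ge T_c$ we have $\ell(s(T))\ge4\eta$ by Step 1, so Lemma \ref{lem:H}(b) gives $H\ge3\eta$.

We claim that $H\le2\eta$ for type M. Suppose not, and let $\xi'\in(s_h,\xi_c)$ satisfy $\ell(\xi')=\eta$. By Step 1, $s(t')=\xi'$ for some $t'\le T$. By Lemma \ref{lem:H}(a), $f(i)\ge\eta$ on $[t',T]$. On this interval we also have $f(i)\ge\phi$, where $\phi(t):=f(i(t')e^{t'-t})\le Ke^{t'-t}$. Thus $f(i)\ge\eta+\phi-\min\{\phi,1\}$. Since $i(T)\ge i(t')e^{t'-T}$, integration gives
\begin{equation*}
\int_{t'}^Tf(i)\ge\eta(T-t')+F(i(t'))-F(i(T))-1-\ln K .
\end{equation*}
Adding Lemma \ref{lem:lower} at $t'$,
\begin{equation*}
V(T)\ge F(i_0)+W(T,\xi')-F(i(T))-\Lambda .
\end{equation*}
By Theorem \ref{thm:value}, $W(T,\xi')\le W^*(T)+(6R_0+3)\Lambda$. This contradicts \eqref{eq:gap}, because $\Lambda/N\to0$.

\emph{Step 3: no return.} By Step 2 and Lemma \ref{lem:H}(c), if type M occurs at some $T\ge T_c$, then only type M occurs on $(T,T+\eta/(2\Gamma)]$. By induction from $T_c$, only type M occurs on $(T_c,\infty)$.

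\subsection*{Proof of Theorem \ref{thm:diagram}}
Here $\Lambda/N\to0$. In the variable $x=\beta\xi\in[1,R_0]$,
\begin{equation*}
\omega(\tau,x)=\tau h(x)+\alpha(R_0-x)+2\int_x^{R_0}\sqrt{h(y)-h(x)}\,dy .
\end{equation*}
Since $h(y)-h(x)=x^{-1/2}h(y/x)$, we find $\partial_x\omega=h'(x)(\tau-\Theta(x))$, where
\begin{equation*}
\Theta(x):=2\alpha x^{3/2}+x^{5/4}G(R_0/x).
\end{equation*}
Let $k(z):=z^{1/4}\big(\frac54G(z)-zG'(z)\big)$. Then
\begin{align*}
\Theta'(x)&=x^{1/2}\big(3\alpha+R_0^{-1/4}k(R_0/x)\big),\\
k'(z)&=z^{-3/4}\big(\tfrac5{16}G(z)-z^2G''(z)\big)>0,
\end{align*}
because $G''<0$. Also $k(z)\to-\infty$ as $z\to1$, and $k(z)\to+\infty$ as $z\to\infty$. So $k$ has a unique zero $R_c$, and $\alpha_1=-R_0^{-1/4}k(R_0)/3$ is nonnegative if and only if $R_0\le R_c$. Moreover, there is $x_m\in[1,R_0)$ such that $\Theta$ is strictly increasing on $[1,x_m]$ and strictly decreasing on $[x_m,R_0]$. We have $x_m=1$ if and only if $\alpha\le\alpha_1$.

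On $[x_m,R_0]$ the function $\omega(\tau,\cdot)$ has a unique minimizer $x_+(\tau)$. It equals $R_0$ for $\tau\le\Theta(R_0)$, equals $x_m$ for $\tau\ge\Theta(x_m)$, and solves $\Theta(x)=\tau$ in between. It is continuous and nonincreasing. If $\alpha\le\alpha_1$, set $x^*:=x_+$.

Let $\alpha>\alpha_1$. On $[1,x_m]$ the derivative $\partial_x\omega$ can change sign only from positive to negative. Hence the global minimizers lie in $\{1,x_+(\tau)\}$. The function
\begin{equation*}
D(\tau):=\omega(\tau,x_+(\tau))-\omega(\tau,1)
\end{equation*}
is continuous, is negative at $0$, and increases with slope at least $h(x_m)>0$. It therefore has a unique zero $\tau_c>0$. Set $x^*:=x_+$ for $\tau\le\tau_c$ and $x^*:=1$ afterwards. Proposition \ref{prp:sharp} applies at $\tau_c$.

The jump starts from $R_0$ if and only if $D(\Theta(R_0))\ge0$. For every $\alpha\ge0$ we have $\Theta(R_0)=2\alpha R_0^{3/2}$, and so
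\begin{equation*}
D(\Theta(R_0))=(2R_0^{3/2}-3R_0+1)(\alpha-\alpha_2).
\end{equation*}
The first factor is positive, which separates cases 2) and 3). If $0\le\alpha\le\alpha_1$, then $R_0$ is the unique global minimizer at $\tau=\Theta(R_0)$, so the left side is negative. Together with $\alpha_2>0$, this shows that $\alpha_1<\alpha_2$.

At its continuity points, $x^*(\tau)$ is the unique minimizer of $\omega(\tau,\cdot)$. Thus \eqref{eq:limit} gives $\max\{R(T),1\}\to x^*(\tau)$. It remains to bound the overshoot $\delta:=s_h-s(T)$ when it is positive. For $s\le s_h$ we have $\dot i\le|\dot s|(1-1/R)\le-|\dot s|(s_h-s)$, whence $i\ge(\delta^2-(s_h-s)^2)/2$. Therefore
\begin{equation*}
Q(T)\ge\kappa\gamma_1\int_{\{s\le s_h\}}i\,|\dot s|\ge\kappa\gamma_1\delta^3/3,
\end{equation*}
and $\delta\to0$ by \eqref{eq:near}.

\subsection*{Proof of Theorem \ref{thm:network}}
Constants $C$ do not depend on $T$ or $\kappa$. Up to a term that does not depend on the lockdown, the cost is
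\begin{equation*}
J:=\int_0^Tw\cdot L+\kappa E(T).
\end{equation*}

\emph{Step 1: the spectral cost.} Let $b_j$ be the columns of $B^{1/2}$. Then $\rho(\xi,d)$ is the largest eigenvalue of $\sum_j\xi_jd_j^2\,b_jb_j^\top$. Hence $\rho(\xi,d)\ge B_{jj}\xi_jd_j^2$, and raising $\xi_jd_j^2$ by $\delta$ raises $\rho$ by an amount in $[0,B_{jj}\delta]$. If $\rho(\xi,d)\le1+r$ with $r\ge0$, then $d/\sqrt{1+r}$ is feasible in \eqref{eq:spectral}, so
\begin{equation}\label{eq:rescale}
\ell(\xi)\le1-w\cdot d+r/2 .
\end{equation}
It follows that, for $\xi\le\xi'$,
\begin{equation}\label{eq:lip}
0\le\ell(\xi')-\ell(\xi)\le\tfrac12\sum_kB_{kk}(\xi_k'-\xi_k).
\end{equation}
In particular $\ell$ is continuous.

We next show that every lockdown satisfies
\begin{equation}\label{eq:neteco}
\int_0^tw\cdot L\ge t\,\ell(s(t))-C .
\end{equation}
We use a logarithmic test function, in the spirit of \cite{donsker}. Let $\xi=s(t)$, and let $v\ge0$ satisfy $\sum_jv_j^2=1$. Pair the terms $(j,k)$ and $(k,j)$, and use the arithmetic-geometric mean inequality and $s\ge\xi$. On $[0,t]$ this gives
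\begin{align*}
1+\frac{d}{dt}\sum_jv_j^2\ln i_j&=\sum_{j,k}v_j^2s_jd_jB_{jk}d_k\frac{i_k}{i_j}\\
&\ge\sum_{j,k}\big(v_j\sqrt{\xi_j}d_j\big)B_{jk}\big(v_k\sqrt{\xi_k}d_k\big).
\end{align*}
The right side is convex in $d$ by (A1). Let $\bar d$ be the average of $d$ over $[0,t]$ and over the relaxation. Choose for $v$ a Perron vector of the symmetric matrix $(\sqrt{\xi_j}\bar d_jB_{jk}\bar d_k\sqrt{\xi_k})$. Integration and Jensen's inequality give
\begin{equation*}
\rho(\xi,\bar d)\le1+t^{-1}\max_j\ln(1/i_{j,0}).
\end{equation*}
Now \eqref{eq:neteco} follows from \eqref{eq:rescale}.

\emph{Step 2: the set $\mathcal A$.} Let $y(t):=i(t)-i_0e^{-t}\ge0$. Then $s_0-s(t)=y(t)+\int_0^ty$ and $a\cdot y\le\dot E\le C|y|$. Since $y$ is Lipschitz and $y(0)=0$, we also have $|y(t)|^2\le C\int_0^t|y|$. Therefore
\begin{equation}\label{eq:deaths}
C^{-1}|s_0-s(t)|^2\le E(t)\le C|s_0-s(t)| .
\end{equation}
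The set $\mathcal A$ is compact and contains $(s_0,0)$. Every $(\xi,E)\in\mathcal A$ has two further properties.
\begin{enumerate}
\item[(P1)] $E\ge a\cdot(s_0-\xi)$.
\item[(P2)] If $j\in\mathcal N$ and $1/B_{jj}\le x<\xi_j$, replacing $\xi_j$ by $x$ and $E$ by $E+a_j(\xi_j-x)$ gives a point of $\mathcal A$.
\end{enumerate}
It suffices to check these for the lockdowns that define $\mathcal A$. Property (P1) follows from $\int_0^\infty y=s_0-\xi$. For (P2), wait under the final total lockdown until $|i|\le\epsilon$. Then open only group $j$, let $i_j$ grow to $\epsilon$ and hold it there, and close the group as soon as $s_j=x$. This is feasible and takes finite time, because $B_{jj}s_j\ge1$ meanwhile. The additional infected all belong to group $j$, and their time integral is $\xi_j-x$. From the reopening on, $|i|\le2\epsilon$. So $E$ increases by $(a_j+O(\epsilon))(\xi_j-x)$, and we let $\epsilon\to0$.

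\emph{Step 3: the limit problem.} For $\mu\ge0$ let
\begin{equation*}
U(\mu):=\min_{(\xi,E)\in\mathcal A}\big(\ell(\xi)+\mu E\big).
\end{equation*}
Let $(\xi,E)$ be a minimizer with $\xi_j>1/B_{jj}$ for all $j\in\mathcal N$. We claim that $(\xi,E)=(s_0,0)$ and that
\begin{equation}\label{eq:mu}
\mu a_j\ge\frac{w_j^2}{2B_{jj}s_{j,0}^2}\qquad\text{for all }j\in\mathcal N .
\end{equation}

Let $d$ attain $\ell(\xi)$, and let $j\in\mathcal N$. From $B_{jj}\xi_jd_j^2\le1$ we get $d_j<1$. Raising $d_j$ by a small $\delta$ and applying \eqref{eq:rescale} gives $w_j\delta\le B_{jj}\xi_j(d_j\delta+\delta^2/2)$. Hence $d_j\ge w_j/(B_{jj}\xi_j)>0$.

For $x\in[1/B_{jj},s_{j,0}]$, replace $(\xi_j,d_j)$ by $(x,d_j\sqrt{\xi_j/x})$. This preserves $\rho$ and the constraint $d_j\le1$. If we also replace $E$ by $E+a_j(\xi_j-x)$, the objective increases by at most
\begin{equation*}
\chi(x):=w_jd_j\Big(1-\sqrt{\xi_j/x}\Big)+\mu a_j(\xi_j-x).
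\end{equation*}
The function $\chi$ is strictly concave and $\chi(\xi_j)=0$. By (P2) and minimality, $\chi(x)\ge0$ for $x\le\xi_j$. So $\chi'(\xi_j)\le0$, that is, $\mu a_j\ge w_jd_j/(2\xi_j)$. This proves \eqref{eq:mu}.

By \eqref{eq:mu} and (A2), $\mu>0$ and $\mu a_k>B_{kk}/2$ for all $k\notin\mathcal N$. Let $\xi'$ agree with $\xi$ on $\mathcal N$ and with $s_0$ elsewhere. By (P2), $(\xi',a\cdot(s_0-\xi'))\in\mathcal A$. By \eqref{eq:lip} and (P1), this point has a strictly smaller objective unless $\xi'=\xi$ and $E=a\cdot(s_0-\xi)$. So both equalities hold. By (P2), applied starting from $(s_0,0)$, the replacement above then gives a point of $\mathcal A$ for every $x\in[1/B_{jj},s_{j,0}]$. Thus $\xi_j$ minimizes $\chi$ on this interval. By strict concavity it is an endpoint, so $\xi_j=s_{j,0}$. This proves the claim.

\emph{Step 4: convergence.} Let $T\to\infty$ and $\kappa/T\to\mu<\infty$. Take a lockdown that is total after $t_0$, and let $(\xi,E)$ be the pair it produces. Follow it until $t_0+2\ln T$, and then use a constant $d$ that attains $\ell(\xi)$. In the last stage $s\le\xi$, so
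\begin{equation*}
\frac12\frac{d}{dt}\sum_j\frac{i_j^2}{\xi_j}\le\big(\rho(\xi,d)-1\big)\sum_j\frac{i_j^2}{\xi_j}\le0 .
\end{equation*}
Hence $|i|=O(T^{-2})$ in that stage, and $J/T\to\ell(\xi)+\mu E$. Optimal lockdowns therefore satisfy $\limsup J/T\le U(\mu)$.

Conversely, take optimal lockdowns. Since $\int_0^T|i|\le1$, there is $t'\in[T-\sqrt T,T]$ with $|i(t')|\le T^{-1/2}$. A total lockdown from $t'$ on produces the point $(s(t'),E(t')+O(T^{-1/2}))$ of $\mathcal A$. Along a subsequence, $(s(t'),E(t'))$ thus converges to some $(\xi,E)\in\mathcal A$. By \eqref{eq:neteco},
\begin{equation*}
\frac JT\ge\ell(\xi)+\mu E+\frac\kappa T\big(E(T)-E(t')\big)-o(1).
\end{equation*}
So $J/T\to U(\mu)$, and $(\xi,E)$ is a minimizer of the limit problem. Moreover $\limsup s(T)\le\xi$, and $E(T)\to E$ if $\mu>0$.

\emph{Step 5: the threshold.} Consider any sequence of optimal lockdowns with $T\to\infty$. If $\kappa/T\to\infty$, comparison with the total lockdown gives $E(T)\le T/\kappa\to0$. Otherwise, by Steps 3 and 4, there is a subsequence along which either $E(T)\to0$ or $\limsup s_j(T)\le1/B_{jj}$ for some $j\in\mathcal N$. By \eqref{eq:deaths}, there is therefore $\varepsilon(T)\to0$ such that every optimal lockdown, for every $\kappa$, has the property in 1) or the property in 2). For large $T$, \eqref{eq:deaths} also shows that $E(T)$ is strictly smaller for the first kind than for the second.

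Let $E_1,E_2$ be the values of $E(T)$ for lockdowns that are optimal for $\kappa_1<\kappa_2$. Adding the two optimality inequalities gives $E_1\ge E_2$. Hence 1) and 2) hold with $\kappa_c(T)$ defined as the infimum of the $\kappa$ for which the first kind occurs.

The point $(s_0,0)$ is a minimizer of the limit problem if and only if $\mu\ge\mu_c$, and it is the only one if $\mu>\mu_c$. The upper bound on $\mu_c$ follows from \eqref{eq:lip} and (P1), and the lower bound follows from \eqref{eq:mu} at $\mu=\mu_c$. By Step 4, for $\kappa=\mu T$ and $T$ large, only the first kind occurs if $\mu>\mu_c$, and only the second if $0<\mu<\mu_c$. Thus $\kappa_c(T)/T\to\mu_c$, and 3) follows from the closure property.

Finally, by Step 4 the static policy in the statement has $J/T\to\ell(s_0)$. This equals $U(\mu)$ if and only if $\mu\ge\mu_c$.

\end{document}
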